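\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\noindent\textsf{\LARGE Gordan's alternative is undecidable for the systems generated by a quadratic function on a cube}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small\textbf{Abstract.} Apply a quadratic function with integer coefficients to various tuples of variables ranging over $[0,1]$, and add arbitrary constants. We prove that no algorithm decides whether Gordan's alternative holds for all the systems of inequalities so obtained, even when the number of arguments of the function is fixed. It is also undecidable whether a common change of scale of the variables makes the function convex, and whether all local minimizers on the cube of all nonnegative combinations of its copies are global. If $\mathrm{P}\ne\mathrm{NP}$, the same is true of the existence of a fully polynomial additive approximation scheme for their minima. These results also hold for finite sets of quadratic functions of at most eight variables, each with at most one negative eigenvalue. Finally, it is undecidable whether a finite family of such functions on $[0,1]^8$ can be made convex by a homeomorphic change of variables.}

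{\small
\begin{enumerate}\itemsep0pt
\item Introduction
\item Gordan's theorem for the copies of quadratic functions
\item From Turing machines to quadratic functions
\item Quadratic optimization
\item Arbitrary changes of variables
\end{enumerate}}

\noindent{\small\textbf{2020 Mathematics Subject Classification:} 90C46, 90C20, 90C26, 03D35.}

\noindent{\small\textbf{Key words:} Theorems of the alternative, infsup-convexity, quadratic programming, hidden convexity, undecidability.}

\section{Introduction}\label{s1}

Gordan's theorem \cite{gor} says that a finite system of strict homogeneous linear inequalities is unsolvable exactly when some convex combination of its left-hand sides vanishes. K.~Fan, I.~Glicksberg and A.J.~Hoffman \cite{fgh} proved the corresponding alternative for convex functions. M.~Ruiz Gal\'an \cite{rui} determined how much convexity is needed: for a pointwise bounded family with any number of members, the alternative holds at every level if and only if the family is \emph{infsup-convex}. His main nonconvex example consists of the quadratic functions associated with Z-matrices, treated in the finite case by V.~Jeyakumar, G.M.~Lee and G.Y.~Li \cite{jll} (see also \cite{kk}). On the nonnegative orthant these functions become convex when the squares of the variables are taken as new variables.

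Convexity and the Z-matrix condition have a practical advantage over infsup-convexity. They are checked on each function separately, and they then guarantee the alternative however many times the function is used and whichever variables it is applied to. One would like a test that recognizes \emph{all} the quadratic functions with this property. We prove that on a cube there is no such test (Theorem~\ref{th:main} and Corollary~\ref{co:undec}). The same construction shows that three other properties of the programs built from a quadratic function are undecidable: convexity after a change of scale, the absence of non-global local minimizers and, if $\mathrm{P}\neq\mathrm{NP}$, efficient approximability of the optimal value. If a finite set of functions is allowed in place of a single one, each of them can be taken to have at most eight variables and at most one negative eigenvalue. Neither the degree nor the number of negative eigenvalues can be lowered, since the functions would then be convex.

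The closest published results that we know concern convexity in \emph{prescribed} coordinates. Recognizing it is NP-hard for quartic polynomials \cite{aopt}, for cubic polynomials on a box \cite{ah}, and for signomials before or after taking logarithms \cite{zsv}. For quadratic functions it is a polynomial-time test, although minimization is NP-hard already with one negative eigenvalue \cite{pv}. For convexity after a transformation, or \emph{hidden convexity}, we refer to \cite{ben,xia,fhlw}. Programs built from copies of fixed functions are the subject of valued constraint satisfaction. For rational-valued functions on a finite domain, J.~Thapper and S.~\v{Z}ivn\'y \cite{tz} separated the tractable cases from the NP-hard ones by a decidable criterion. Our results show that no such criterion exists for quadratic functions on an interval, unless $\mathrm{P}=\mathrm{NP}$.

The statement about Gordan's alternative concerns all the systems generated by a function. For one given finite system the question is decidable by Tarski's theorem \cite{tar}. Our construction also uses both endpoints of the interval, and it says nothing about $\R^N$ or $\R^N_+$.

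The proof works between the two classical cases. A change of scale is described by a function $\vartheta$ of one variable, with $\vartheta\equiv0$ for ordinary convexity and $\vartheta\equiv1$ for the Z-matrix substitution. At $\vartheta\equiv\frac12$ there are quadratic functions whose transformed Hessian degenerates along a prescribed affine subspace. The convexity of such a function imposes a rule of the form ``if $\vartheta\le\frac12$ at these points, then $\vartheta\le\frac12$ at that point'', and finitely many rules simulate a Turing machine.

Section~\ref{s2} gives a sufficient condition for the four properties and an obstruction to them. Section~\ref{s3} contains the construction, and Section~\ref{s4} the main theorem. In Section~\ref{s5} we extend the undecidability, for finite families on $[0,1]^8$, to arbitrary homeomorphic changes of variables.

\section{Gordan's theorem for the copies of quadratic functions}\label{s2}

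We first recall the result of \cite{rui} that we need. Let $\{f_\lambda\}_{\lambda\in\Lambda}$ be a family of real functions on a set $X$, with $\{f_\lambda(x)\}_{\lambda\in\Lambda}\in\ell^\infty(\Lambda)$ for every $x\in X$. It is \emph{infsup-convex} if
\[
\inf_{x\in X}\sup_{\lambda\in\Lambda} f_\lambda(x)\le\sup_{\lambda\in\Lambda}\sum_{j=1}^m t_jf_\lambda(x_j)
\]
for all $m\ge1$, all $x_1,\dots,x_m\in X$ and all $t_j\ge0$ with sum $1$. Convex functions on a convex set form such a family. By \cite[Theorem 2.3]{rui}, an infsup-convex family satisfies \emph{Gordan's alternative}, meaning that exactly one of the following holds:
\begin{enumerate}
\item[(a1)] There is $x\in X$ with $\sup_\lambda f_\lambda(x)<0$.
\item[(a2)] There is a positive linear functional $L$ on $\ell^\infty(\Lambda)$, with $L(\one)=1$, such that $L(\{f_\lambda(x)\}_{\lambda\in\Lambda})\ge0$ for all $x\in X$.
\end{enumerate}
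Conversely, a family that satisfies the alternative after the addition of any common constant is infsup-convex \cite[Theorem 2.7]{rui}.

Let $I$ be a nondegenerate compact interval with rational endpoints. Let $\Gamma$ be a finite set of quadratic functions (polynomials of degree at most two) with rational coefficients, each defined on a power of $I$. A \emph{copy} of $f\in\Gamma$ in $n$ variables is a function on $I^n$ of the form
\[
x\mapsto f(x_{\sigma(1)},\dots,x_{\sigma(k)}),
\]
with $\sigma$ injective. A \emph{combination} is a finite sum $\sum_e w_ef_e$ of copies $f_e$, called its \emph{terms}, with weights $w_e\ge0$.

\begin{definition}\label{de:prop}
We consider the following properties of $\Gamma$.
\begin{enumerate}
\item[(G)] For every $n$, Gordan's alternative holds on $I^n$ for every pointwise bounded family whose members are combinations plus constants.
\item[(C)] There is a homeomorphism $\psi$ of an interval onto $I$, called a \emph{change of scale}, such that $f(\psi(s_1),\dots,\psi(s_k))$ is convex for every $f\in\Gamma$.
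\item[(L)] For every $n$, every local minimizer on $I^n$ of every combination is a global minimizer.
\item[(T)] The following \emph{approximation problem} is solvable in polynomial time: given a combination $F$ with rational weights of sum at most $1$, and a positive integer $D$ in unary, compute $\min F$ to within $1/D$.
\end{enumerate}
\end{definition}

Property (C) is the strongest of the four. For (T) we use the basic linear relaxation of valued constraint satisfaction \cite{ktz}, applied to a finite sample of the domain as in \cite{bmv}. It does not require knowing $\psi$.

\begin{lemma}\label{le:C}
{\rm (C)} implies {\rm (G)}, {\rm (L)} and {\rm (T)}.
\end{lemma}

\begin{proof}
Let $\varphi=\psi^{-1}$. Every combination is convex in the variables $s_j=\varphi(x_j)$, which gives (G) and (L).

For (T), take a uniform rational grid in $I$ with $O(D)$ points, such that rounding the arguments to the grid changes each member of $\Gamma$ by at most $1/D$. Given $F=\sum_ew_ef_e$, minimize $\sum_e w_e\int f_e\,d\nu_e$. The unknowns are a probability measure $\mu_j$ on the grid for each variable $x_j$, and a probability measure $\nu_e$ on grid tuples for each term, whose marginals must be the $\mu_j$ of the variables of that term. This is a linear program of polynomial size, since $\Gamma$ is fixed. Point masses show that its value is at most $\min F+1/D$. Conversely, given a feasible solution, put $x_j=\psi(\int\varphi\,d\mu_j)$. Jensen's inequality gives $f_e(x)\le\int f_e\,d\nu_e$ for all $e$, so the value is at least $\min F$.
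\end{proof}

From now on $I=[1,R]$, with $R$ rational and $1<R\le2$. We write $x\xi$ for the coordinatewise product of two vectors. For a quadratic function $f$ and $\vartheta:I\to\R$, let
\begin{equation}\label{eq:H}
H^\vartheta_f(x,\xi):=(x\xi)^T\,\nabla^2f\,(x\xi)-\sum_i\vartheta(x_i)\,x_i\,\partial_if(x)\,\xi_i^2 .
\end{equation}
This is linear in $f$ and quadratic in $\xi$. When $\vartheta\equiv\frac12$ we write simply $H_f$.

\begin{lemma}\label{le:H}
Suppose that $\vartheta$ is continuous and that $H_f^\vartheta(x,\xi)\ge0$ for every $f\in\Gamma$, every $x$ in its domain and every $\xi$. Then {\rm (C)} holds with a $C^2$ diffeomorphism $\psi$.
\end{lemma}

\begin{proof}
Choose $\varphi$ with $\varphi'(x)=\exp\int_1^x\vartheta(t)\,dt/t$, and let $\psi=\varphi^{-1}$. At $x=\psi(s)$ we have $\psi''(s)=-\vartheta(x)\psi'(s)^2/x$. Hence the second derivative of $f(\psi(s_1),\dots,\psi(s_k))$ in a direction $d$ is $H_f^\vartheta(x,\xi)$, where $x_i=\psi(s_i)$ and $x_i\xi_i=\psi'(s_i)d_i$.
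\end{proof}

We turn to the obstruction. Our sets $\Gamma$ will contain the three convex functions
\[
g_0(x)=-x,\qquad g_1(x)=\tfrac12(x+1)^2,\qquad g_2(x,x')=x^2+xx'+\tfrac12x'^2-Rx-2Rx'.
\]
A \emph{saddle} of $\Gamma$ is a pair $(F,x^*)$, where $F$ is a combination with rational weights whose Hessian has a negative eigenvalue, and $x^*$ is a rational interior point of $I^n$ with $\nabla F(x^*)=0$.

\begin{lemma}\label{le:two}
Let $g_0,g_1\in\Gamma$ and let $(F,x^*)$ be a saddle. Let $\mathcal F$ consist of the terms of $F$ and all the copies of $g_0$ and $g_1$ in the variables of $F$. Then there are interior points $x^+,x^-$ of $I^n$ such that no $y\in I^n$ satisfies
\begin{equation}\label{eq:two}
f(y)\le\tfrac12\bigl(f(x^+)+f(x^-)\bigr)\quad\text{for all }f\in\mathcal F.
\end{equation}
\end{lemma}

\begin{proof}
Take $v$ with $v^T\nabla^2F\,v=-2\kappa<0$, and put $x^\pm=x^*\pm\tau v$ for small $\tau>0$. Suppose that $y$ satisfies \eqref{eq:two}. The copies of $g_0$ and $g_1$ give
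\[
y_j\ge x_j^*,\qquad (y_j+1)^2\le(x_j^*+1)^2+\tau^2v_j^2 .
\]
So $y-x^*=O(\tau^2)$, and $F(y)=F(x^*)+O(\tau^4)$. Adding \eqref{eq:two} over the terms of $F$, with their weights, gives $F(y)\le F(x^*)-\kappa\tau^2$. These statements are incompatible when $\tau$ is small.
\end{proof}

A saddle destroys all four properties, the last one provided that $\mathrm{P}\ne\mathrm{NP}$. The hardness proof follows the familiar pattern of extracting a two-valued variable from a failure of convexity (compare \cite{bjo,tz}).

\begin{lemma}\label{le:saddle}
If $g_0,g_1,g_2\in\Gamma$ and $\Gamma$ has a saddle, then:
\begin{enumerate}
\item[{\rm (i)}] {\rm (a1)} and {\rm (a2)} both fail for some finite family of copies plus constants;
\item[{\rm (ii)}] some combination has a local minimizer that is not global;
\item[{\rm (iii)}] the approximation problem is NP-hard.
\end{enumerate}
\end{lemma}

\begin{proof}
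(i) In the notation of Lemma~\ref{le:two}, put $\tilde f=f-\frac12(f(x^+)+f(x^-))$ for $f\in\mathcal F$. By compactness, $\alpha:=\min_y\max_f\tilde f(y)>0$. The family $\{\tilde f-\alpha\}$ violates (a1). It also violates (a2), because each of its convex combinations has mean value $-\alpha$ on $\{x^+,x^-\}$.

For (ii) and (iii) we first flatten the saddle. Choose rationals $0<d'<d''$ such that adding $d''$ to all the diagonal entries of $\nabla^2F$ makes it positive definite, while adding $d'$ does not. Lower the added entries from $d''$ to $d'$ one at a time, and stop when the matrix first becomes singular. Say that this happens while the first entry is being lowered. The principal submatrix obtained by deleting the first index is positive definite, and its Schur complement is an affine function of the entry. So we stop at rational values $d_j\ge d'$, at a positive semidefinite matrix whose kernel is spanned by a rational vector $v$ with $v_1\neq0$. Put
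\[
P(x):=F(x)-F(x^*)+\tfrac12\sum_jd_j(x_j-x_j^*)^2 .
\]
Then $P\ge0$, and $P$ vanishes exactly on the line $x^*+\R v$. This line meets $I^n$ in a nondegenerate segment $Z$. Let $s=s(x_1)$ be a rational affine function that maps the first coordinates of $Z$ onto $[-1,1]$. Hoffman's error bound \cite{hof} says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Applied to $Z$, it gives $c>0$ with
\begin{equation}\label{eq:P}
P(x)\ge c\,\dist(s,[-1,1])^2\qquad(x\in I^n).
\end{equation}

Up to a constant, $\frac12(x_j-x_j^*)^2$ equals $g_1(x_j)+(x_j^*+1)g_0(x_j)$. Thus $P$ is a combination plus a constant, in which $g_0(x_1)$ and $g_1(x_1)$ have positive weights. These two functions span the quadratic functions of $x_1$ modulo constants. Consequently, for any quadratic function $\theta(x_1)$, the function $\mu P+\theta$ is a combination plus a constant as soon as $\mu$ exceeds a fixed multiple of the largest modulus of a coefficient of $\theta$.

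(ii) Consider $\mu P-s^2+s/2$, with $\mu$ large and in particular $\mu c\ge3$. By \eqref{eq:P}, it exceeds $-1$ on $I^n\cap\{s\ge0\}$. It is nonnegative where $s=0$, and it equals $-\frac12$ at the endpoint of $Z$ with $s=1$. Its minimum on $I^n\cap\{s\geq 0\}$ is therefore attained where $s>0$, at a local minimizer on $I^n$. At the other endpoint of $Z$ the value is $-\frac32$.

(iii) Given a graph with $m$ vertices and edge set $E$, take disjoint blocks of variables $x^{(1)},\dots,x^{(m)}\in I^n$. Put $s_i=s(x^{(i)}_1)$ and
\[
\Phi=\sum_{ij\in E}s_is_j+\mu\sum_iP(x^{(i)}).
\]
Each product $s_is_j$ is a positive multiple of $g_2(x_1^{(i)},x_1^{(j)})$ plus quadratic functions of one variable. So $\Phi$ is a combination plus a known constant when $\mu\ge Cm$, where $C$ denotes constants independent of the graph.

The minimum of $\sum_{ij\in E}s_is_j$ on $[-1,1]^m$ is attained at a vertex, and equals $\beta:=|E|-2\,\mathrm{maxcut}$. Clearly $\min\Phi\le\beta$. With $e_i=\dist(s_i,[-1,1])$, inequality \eqref{eq:P} gives
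\[
\Phi\ge\beta+\sum_i(\mu ce_i^2-Cme_i)\ge\beta-\frac{C^2m^3}{4\mu c}.
\]
For a suitable integer $\mu=O(m^3)$, the last error is at most $\frac12$ and the weights of $\Phi$ have sum $O(m^4)$. After normalizing the weights, an approximation with $D=O(m^4)$ determines the size of the maximum cut. Computing this size is NP-hard \cite{gjs}.
\end{proof}

\section{From Turing machines to quadratic functions}\label{s3}

Fix a Turing machine, with one two-way infinite tape, whose set of halting inputs is not recursive. We translate it into rules about points of an interval, and then translate the rules into quadratic functions.

A \emph{rule} with $k\ge0$ premises is a pair $(L,\gamma)$ of affine maps $L:\R^k\to\R^m$ and $\gamma:\R^k\to\R$ with rational coefficients. A rule without premises is just a point $\gamma$, with $L=0$. Given a set of rules, consider the smallest subset of $[0,1]$ that contains $0$ and $1$, and that contains $\gamma(a)$ whenever it contains the coordinates of $a$, $L(a)=0$ and $\gamma(a)\in[0,1]$. Its elements are the \emph{derivable} points.

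Coding a tape by the digits of real numbers is standard \cite{moo,kcg}. We need to keep a whole configuration in one number, and we need the stability estimate \eqref{eq:stable}.

\begin{lemma}\label{le:rules}
There are a finite set $\mathcal R$ of rules with at most five premises, a rational $h\in[0,1]$, a constant $W\ge1$ and a computable map from inputs $w$ to rationals $r(w)\in[0,1]$ with the following properties. Let $\mathcal R_r$ be $\mathcal R$ together with the premise-free rule $r=r(w)$.
\begin{enumerate}
\item[{\rm (i)}] If the machine halts on $w$, then $h$ is derivable from $\mathcal R_r$.
\item[{\rm (ii)}] Otherwise there is a compact set $T\subset[0,1]$ with $0,1\in T$ and $\dist(h,T)\ge1/W$, such that every rule of $\mathcal R_r$ satisfies
\begin{equation}\label{eq:stable}
\dist(\gamma(a),T)\le W\|L(a)\|\qquad(a\in T^k).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
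We work on $[-2,3]$, with its endpoints in the roles of $0$ and $1$. An affine change of variable then gives the statement.

Identify the states and tape symbols with distinct integers in $\{-N,\dots,N\}$, the blank being $0$. Let $\Omega$ be the compact space of infinite sequences of these integers. A configuration is a pair in $\Omega^2$. The first sequence lists the state and then the cells to the left of the head. The second lists the scanned cell and then those to its right.

A \emph{move} $(\alpha,\beta)\to(\alpha',\beta')$ replaces $(\alpha\omega,\beta\omega')$ by $(\alpha'\omega,\beta'\omega')$. An instruction that reads $\sigma$ in state $q$, writes $\sigma'$ and enters state $q'$ is given by $(q,\sigma)\to(q'\sigma',\emptyset)$ if the head goes right. If the head goes left, it is given by the moves $(q\tau,\sigma)\to(q',\tau\sigma')$ for all tape symbols $\tau$. For the halting state $q_H$ we add the moves $(q_H\tau,\emptyset)\to(q_H,\emptyset)$ and $(q_H,\tau)\to(q_H,\emptyset)$. Thus, if the machine halts, the configuration $(q_H00\ldots,00\ldots)$ is reachable. All the words in the moves have length at most two.

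Put $B=8N$ and
\[
\langle\omega\rangle=\sum_{j\ge1}\omega_jB^{-2j},\qquad c(a,b)=1+Ba+b .
\]
The \emph{code} of $(\omega,\omega')$ is $c(\langle\omega\rangle,\langle\omega'\rangle)$. Its digits in base $B$ interleave the two sequences. The set $S=\{\langle\omega\rangle:\omega\in\Omega\}$ is symmetric and lies in $[-\frac17,\frac17]$, and all codes lie in $[\frac67,\frac87]$. If the interleaved sequences of two pairs first differ at position $j$, then the distance $e$ between their codes satisfies
\begin{equation}\label{eq:digits}
\tfrac12B^{-j}\le e\le B^{1-j}.
\end{equation}
For a finite word $\alpha$, let $\pi_\alpha$ be the rational affine map with $\pi_\alpha(\langle\omega\rangle)=\langle\alpha\omega\rangle$.

Let $r(w)$ be the code of the initial configuration, and $h$ the code of $(q_H00\ldots,00\ldots)$. The set $\mathcal R$ consists of the premise-free rule $0$, the rules
\begin{equation}\label{eq:push}
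L(a_1,a_2)=a_1+a_2,\qquad \gamma(a_1,a_2)=\pi_d(a_1)\qquad(|d|\le N),
\end{equation}
and, for each move $(\alpha,\beta)\to(\alpha',\beta')$, the rule with five premises
\begin{equation}\label{eq:move}
\begin{aligned}
L(a)&=\bigl(a_1+a_2,\ a_3+a_4,\ a_5-c(\pi_\alpha(a_1),\pi_\beta(a_3))\bigr),\\
\gamma(a)&=c(\pi_{\alpha'}(a_1),\pi_{\beta'}(a_3)).
\end{aligned}
\end{equation}

(i) By \eqref{eq:push} and induction on the length of the support, $\langle\omega\rangle$ is derivable for every finitely supported $\omega$. By \eqref{eq:move}, so is the code of every reachable configuration, and hence $h$.

(ii) Let $K$ be the closure in $\Omega^2$ of the set of reachable configurations. Moves are continuous and have open domains, so $K$ is closed under them. Let $T$ be the union of $\{-2,3\}$, $S$ and the set of codes of elements of $K$. No element of $K$ begins with $q_H$, so $\dist(h,T)\ge1/(2B)$.

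The premise-free rules $0$ and $r$ belong to $T$. For the other rules, $\dist(\gamma(a),T)\le|\gamma(a)|$ is bounded independently of $w$. It therefore suffices to prove \eqref{eq:stable} when $\|L(a)\|<\frac12B^{-4}$. Two points of $T$ whose sum has modulus less than $\frac12$ must both lie in $S$. In the case \eqref{eq:push} this gives $a_1\in S$, and so $\gamma(a)\in S\subset T$.

In the case \eqref{eq:move} it gives $a_1=\langle\omega\rangle$ and $a_3=\langle\omega'\rangle$ for some $\omega,\omega'\in\Omega$. The point $a_5$ is at distance $e\le\|L(a)\|$ from the code of $(\alpha\omega,\beta\omega')$, so it is the code of some $z\in K$. If $e=0$, then $z=(\alpha\omega,\beta\omega')$ and $\gamma(a)\in T$. Otherwise, by \eqref{eq:digits}, the two pairs first differ at a position $j>4$ with $B^{-j}\le2e$. The move then applies to $z$, and it shifts the remaining symbols by at most four positions. Its result belongs to $K$ and agrees with $(\alpha'\omega,\beta'\omega')$ before position $j-4$. Hence $\dist(\gamma(a),T)\le B^{5-j}\le2B^5e$.
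\end{proof}

We now define the quadratic functions. They depend on an integer $M\ge10$ and a rational $\varepsilon\in(0,\frac1{16}]$, both to be fixed in Lemma~\ref{le:yes}. Let $R=1+\varepsilon$, so that $a\mapsto1+\varepsilon a$ maps $[0,1]$ onto $I$. With an affine function $\lambda(a)=\lambda_0+\sum_{i=1}^n\lambda_ia_i$ we associate the linear form
\[
\hat\lambda(x_0,\dots,x_n)=\varepsilon\lambda_0x_0+\sum_{i=1}^n\lambda_i(x_i-x_0).
\]
If $x_i=1+\varepsilon a_i$ for $1\le i\le n$, then
\begin{equation}\label{eq:hat}
\hat\lambda(x)=\varepsilon\lambda(a)+(x_0-1)\Bigl(\varepsilon\lambda_0-\sum_{i=1}^n\lambda_i\Bigr).
\end{equation}
For affine maps we apply this construction to each component.

Given a rule $(L,\gamma)$ with $k$ premises, put
\[
A(a_1,\dots,a_{k+1})=\bigl(L(a_1,\dots,a_k),\ a_{k+1}-\gamma(a_1,\dots,a_k)\bigr)
\]
and $b=(b_0,\dots,b_{k+1})=(M,\dots,M,-1)$. With $G(x)=\|\hat A(x)\|^2$, the \emph{function of the rule} is
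\begin{equation}\label{eq:f}
f(x_0,\dots,x_{k+1},y)=36\,G(x)-(y+3R)\,b^Tx+g_1(x_0).
\end{equation}
We also define $f_h(x_0,x_1,y)$. It is the right-hand side of \eqref{eq:f} for $A(a_1)=a_1-h$ and $b=(M,M)$, plus the linear term $\varepsilon^3x_1$.

Let $\Gamma_r$ consist of $g_0$, $g_1$, $g_2$, $f_h$ and the functions of the rules of $\mathcal R_r$. Each of them has at most eight variables. The Hessian of \eqref{eq:f}, like that of $f_h$, is positive semidefinite on the hyperplane of directions that leave $y$ fixed. So each member of $\Gamma_r$ has at most one negative eigenvalue.

\begin{lemma}\label{le:yes}
The numbers $M$ and $\varepsilon$ can be chosen, independently of $w$, so that $\Gamma_{r(w)}$ satisfies {\rm (C)} with a $C^2$ diffeomorphism whenever the machine does not halt on $w$.
\end{lemma}

\begin{proof}
Take $T$ from Lemma~\ref{le:rules}, and put
\[
u(x)=\dist(x,1+\varepsilon T)^2,\qquad \vartheta(x)=\tfrac12+\eta\,u(x),
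\]
where $\eta\in(0,1]$ is chosen below. Since $0,1\in T$, we have $u(x)\le\min\{(x-1)^2,(R-x)^2\}\le\varepsilon^2$. We verify the hypothesis of Lemma~\ref{le:H}. The constants $C_0$ and $C_1$ below depend only on $\mathcal R$, $h$ and $W$. Those implicit in $O(\cdot)$ may also depend on $M$. None depends on $\varepsilon$ or on $w$, because $r(w)$ is bounded.

\smallskip\noindent\emph{Step 1: the functions $g_0,g_1,g_2$.} We have $H^\vartheta_{g_0}=\vartheta(x)x\xi^2\ge0$ and
\[
H^\vartheta_{g_1}=x\bigl(\tfrac12(x-1)-\eta u(x)(x+1)\bigr)\xi^2\ge0,
\]
the latter because $u(x)\le\varepsilon(x-1)$. As a form in $(x\xi,x'\xi')$, $H^\vartheta_{g_2}$ has off-diagonal entry $1$. With $d=R-x$, its diagonal entries are
\begin{align*}
2-\vartheta(x)\frac{2x+x'-R}{x}&\ge1-2\eta u(x)\ge1-\frac d8,\\
1+\vartheta(x')\frac{2R-x-x'}{x'}&\ge1+\frac d4 .
\end{align*}
They are positive and their product is at least $1$, so the form is nonnegative.

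\smallskip\noindent\emph{Step 2: the function of a rule, for $\vartheta\equiv\frac12$.} Write a direction as $\xi=(\zeta,2t)$, where $2t$ is the component of $y$. Put $p=\zeta-t\one$, and write $G(x)=x^TQx$. We shall repeatedly use
\begin{equation}\label{eq:zeta}
\tfrac12t^2-p_i^2\le\zeta_i^2\le2t^2+2p_i^2 .
\end{equation}
We treat the three summands of \eqref{eq:f} in turn.

Substituting $x\zeta=tx+xp$ in \eqref{eq:H} gives
\[
H_{36G}=72\Bigl(\tfrac12t^2G(x)+t\,(Qx)^T(xp)+G(xp)-\tfrac12\sum_ix_i(Qx)_ip_i^2\Bigr).
\]
By the Cauchy--Schwarz inequality, $|t\,(Qx)^T(xp)|\le\frac13t^2G(x)+\frac34G(xp)$. Also $\hat A(x)=O(\varepsilon)$ on the cube, so $Qx=O(\varepsilon)$. Therefore
\begin{equation}\label{eq:A}
H_{36G}\ge12\,t^2G(x)+18\,G(xp)-O(\varepsilon)\|p\|^2 .
\end{equation}

The second summand, $-(y+3R)b^Tx$, contributes
\begin{align}
&\sum_ib_ix_i\Bigl(-4ty\zeta_i+\tfrac12(y+3R)\zeta_i^2+2yt^2\Bigr)\notag\\
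&\qquad=2y\sum_ib_ix_ip_i^2+\tfrac32(R-y)\sum_ib_ix_i\zeta_i^2 .\label{eq:B}
\end{align}
This identity is the reason for the coefficient $3R$. By \eqref{eq:zeta} and $M\ge10$,
\[
\sum_ib_ix_i\zeta_i^2\ge M\zeta_0^2-2\zeta_{k+1}^2\ge t^2-(M+4)\|p\|^2 .
\]
So \eqref{eq:B} is at least
\begin{equation}\label{eq:B2}
2M\sum_{i=0}^kp_i^2-8p_{k+1}^2+(R-y)t^2-O(\varepsilon)\|p\|^2 .
\end{equation}

The third summand contributes
\begin{equation}\label{eq:C}
\tfrac12x_0(x_0-1)\zeta_0^2\ge\tfrac14(x_0-1)t^2-O(\varepsilon)\|p\|^2 .
\end{equation}

The last component of $\hat A$ has coefficient $1$ on its last variable, and its other coefficients are bounded. Hence
\[
p_{k+1}^2\le2G(xp)+C_0\sum_{i=0}^kp_i^2 .
\]
We require $2M\ge9C_0+1$. Adding \eqref{eq:A}, \eqref{eq:B2} and \eqref{eq:C} then gives
\begin{equation}\label{eq:base}
H_f\ge(1-O(\varepsilon))\|p\|^2+\tfrac14t^2E,\qquad E:=G(x)+(R-y)+(x_0-1).
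\end{equation}

\smallskip\noindent\emph{Step 3: the perturbation.} On the cube,
\begin{equation}\label{eq:grad}
\begin{gathered}
\partial_0f=-4M+2+O(\varepsilon),\qquad \partial_if=-4b_i+O(\varepsilon)\quad(i\ge1),\\
\partial_yf=-b^Tx<0 .
\end{gathered}
\end{equation}
For small $\varepsilon$ we thus have $x_i\partial_if\le-M$ for $0\le i\le k$, and $0<x_{k+1}\partial_{k+1}f\le5$. Discarding the nonnegative contributions of $x_0$ and $y$, and using \eqref{eq:zeta}, we obtain
\begin{equation}\label{eq:pert}
H^\vartheta_f-H_f\ge\eta t^2\Bigl(\frac M2\sum_{i=1}^ku(x_i)-10\,u(x_{k+1})\Bigr)-O(\varepsilon^2)\|p\|^2 .
\end{equation}

Write $x_i=1+\varepsilon a_i$. Apply \eqref{eq:stable} to nearest points of $T$ to $a_1,\dots,a_k$. Since $L$ and $\gamma$ are affine, $\dist(a_{k+1},T)$ is at most a constant times $\|A(a)\|+\sum_{i=1}^k\dist(a_i,T)$. Multiply by $\varepsilon$, square, and use \eqref{eq:hat} and $(x_0-1)^2\le x_0-1$. This gives
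\begin{equation}\label{eq:u}
u(x_{k+1})\le C_1\Bigl(E+\sum_{i=1}^ku(x_i)\Bigr).
\end{equation}
For the data defining $f_h$, the inequality $1/W\le|a_1-h|+\dist(a_1,T)$ gives in the same way
\begin{equation}\label{eq:uh}
\varepsilon^2\le C_1\bigl(E+u(x_1)\bigr).
\end{equation}
We take one constant $C_1\ge1$ for all these inequalities. Fix $M\ge20C_1$, subject to the earlier requirements, and put $\eta=1/(40C_1)$. Then \eqref{eq:base}, \eqref{eq:pert} and \eqref{eq:u} yield
\[
H_f^\vartheta\ge(1-O(\varepsilon))\|p\|^2 ,
\]
which is nonnegative for small $\varepsilon$.

\smallskip\noindent\emph{Step 4: the function $f_h$.} Estimates \eqref{eq:base}--\eqref{eq:pert} apply to $f_h-\varepsilon^3x_1$, with $k=1$ and with the terms of index $k+1$ omitted. By \eqref{eq:zeta}, the term $\varepsilon^3x_1$ contributes at least $-4\varepsilon^3(t^2+p_1^2)$. Since $\eta M/2\ge\frac14$, inequality \eqref{eq:uh} gives
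\[
H^\vartheta_{f_h}\ge(1-O(\varepsilon))\|p\|^2+\Bigl(\frac{\varepsilon^2}{4C_1}-4\varepsilon^3\Bigr)t^2 .
\]
This is also nonnegative for small $\varepsilon$.
\end{proof}

We keep these values of $M$ and $\varepsilon$. In the halting case, a derivation of $h$ can be assembled into a saddle. Call a combination \emph{tree-like} if its terms can be listed so that each shares at most one variable with the union of the preceding ones.

\begin{lemma}\label{le:no}
If the machine halts on $w$, then $\Gamma_{r(w)}$ has a saddle $(F,x^*)$ with $F$ tree-like.
\end{lemma}

\begin{proof}
A \emph{certificate} for a point $z\in I$ is a triple $(F,x,\xi)$ with the following properties. The combination $F$ has rational weights and is tree-like, and its first term contains a distinguished variable, of index $j$ say. The point $x$ belongs to the cube, and
\[
x_j=z,\quad \xi_j=1,\quad \partial_jF(x)>0,\quad \partial_iF(x)=0\ \ (i\ne j),\quad H_F(x,\xi)=0 .
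\]
All points used below are rational. We claim that $1+\varepsilon a$ has a certificate for every derivable $a$.

The triple $(g_1,1,1)$ is a certificate for $1$. The triple $(g_2,(R,R),(1,-1))$ is one for $R$, because the gradient is $(2R,0)$ and $H_{g_2}=R^2-R^2=0$.

Suppose that $a_{k+1}=\gamma(a_1,\dots,a_k)$ is derived by a rule from points for which the claim holds. Let $f$ be the function of the rule, and consider
\[
x_0=1,\qquad x_i=1+\varepsilon a_i\ \ (i\ge1),\qquad y=R,\qquad \xi=(\one,2).
\]
Here $\hat A(x)=0$ and $p=0$. The exact expressions in Step 2 above give $H_f=0$. By \eqref{eq:grad}, the derivative with respect to $x_{k+1}$ is positive, and those with respect to $x_0,\dots,x_k,y$ are negative.

Each of these last variables has a value with a certificate. Attach that certificate, identifying its distinguished variable with the given one and using new variables for the rest. Multiply its combination by the positive rational that cancels the derivative of $f$. In the case of $y$, also double its direction. In the resulting sum, only the derivative with respect to $x_{k+1}$ is nonzero. The form $H$ still vanishes, since it is linear in the function and homogeneous in the direction. Listing $f$ first and then the attached certificates shows that the sum is tree-like. This proves the claim.

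By Lemma~\ref{le:rules}, $h$ is derivable. Carry out the same construction with $f_h$, at the point $(1,1+\varepsilon h,R)$ and in the direction $(1,1,2)$. Now all three derivatives are negative, so all of them can be cancelled, and $H_{f_h}=-\frac12\varepsilon^3(1+\varepsilon h)<0$. We obtain a tree-like $F$, a point $x$ and a direction $\xi$ with $\nabla F(x)=0$ and $H_F(x,\xi)<0$. By \eqref{eq:H}, $\nabla^2F$ has a negative eigenvalue.

Finally, take a rational interior point $x^*$ close to $x$. The gradient $\nabla F(x^*)$ is small. We cancel it by adding small nonnegative rational multiples of copies of $g_0$ and $g_1$, whose derivatives are at most $-1$ and at least $2$ respectively. The Hessian keeps a negative eigenvalue, and the combination remains tree-like.
\end{proof}

\section{Quadratic optimization}\label{s4}

We can now state the main result. An affine change of variable affects neither the properties in Definition~\ref{de:prop} nor the number of negative eigenvalues, so we pass to the interval $[0,1]$.

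\begin{theorem}\label{th:main}
There are finite sets $\Gamma_r$ of quadratic functions on powers of $[0,1]$, indexed by the rationals $r\in[0,1]$, with the following features. Each function has rational coefficients, at most eight variables and at most one negative eigenvalue. Only one function depends on $r$, and its coefficients are rational polynomials in $r$. Moreover, for the machine of Section~\ref{s3} and a computable map $w\mapsto r=r(w)$:
\begin{enumerate}
\item[{\rm (i)}] If the machine does not halt on $w$, then $\Gamma_r$ satisfies {\rm (G)}, {\rm (C)}, {\rm (L)} and {\rm (T)}, and the change of scale can be taken to be a $C^2$ diffeomorphism.
\item[{\rm (ii)}] If it halts on $w$, then {\rm (G)}, {\rm (C)} and {\rm (L)} fail, and the approximation problem is NP-hard. Gordan's alternative already fails for a finite family of copies plus constants.
\end{enumerate}
Statements {\rm (i)} and {\rm (ii)} also hold with $\Gamma_r$ replaced by the single function $q_r$ obtained by adding its members on disjoint blocks of variables.
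\end{theorem}

\begin{proof}
For $\Gamma_r$, part (i) follows from Lemmas~\ref{le:yes} and~\ref{le:C}. Part (ii) follows from Lemmas~\ref{le:no} and~\ref{le:saddle}, the failure of (C) being a consequence of the failure of (G).

A change of scale that makes the members of $\Gamma_r$ convex makes $q_r$ convex. So (i) holds for $q_r$, again by Lemma~\ref{le:C}.

For (ii), replace each copy of a function $f\in\Gamma_r$ by a copy of $q_r$ that has the same variables in the block of $f$, and new variables, used nowhere else, in the other blocks. Minimizing over the new variables returns the original copy plus a constant $c_f$.

In a finite family, subtract these constants. Then the minimum of the maximum of the family is unchanged, and so is the minimum of each convex combination. Hence (a1) and (a2) still fail. A non-global local minimizer of a combination remains one when the new variables are placed at their global minimizers. Finally, the constants $c_f$ are minima of fixed functions, and a grid search finds them to within $1/D$ in time polynomial in $D$. So the approximation problem remains NP-hard.
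\end{proof}

The number of variables of $q_r$ does not depend on $r$, and we may clear denominators. Since the machine halts on a set of inputs that is recursively enumerable but not recursive, we obtain the following.

\begin{corollary}\label{co:undec}
There is an integer $N_0$ such that no algorithm decides, given a quadratic function $q$ on $[0,1]^{N_0}$ with integer coefficients, whether $\{q\}$ has property {\rm (G)}. The functions that have it do not even form a recursively enumerable set. The same holds for {\rm (C)}, for {\rm (L)} and, if $\mathrm{P}\ne\mathrm{NP}$, for {\rm (T)}. It also holds if {\rm (G)} is required only of finite families of copies plus constants.

All of this remains true when the input is a finite set of quadratic functions with integer coefficients, each with at most eight variables and at most one negative eigenvalue.
\end{corollary}

In particular, no effectively enumerable list of checkable sufficient conditions, such as convexity or the Z-matrix condition, can cover all the quadratic functions on a cube that generate only infsup-convex families. Nor can the property be confirmed by examining systems up to a computable size.

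\begin{corollary}
There is no computable function $\beta$ with the following property: whenever Gordan's alternative fails for some finite family of copies of a quadratic function $q$ on $[0,1]^{N_0}$ with integer coefficients, plus constants, it fails for such a family in at most $\beta(q)$ variables.
\end{corollary}

\begin{proof}
In $n$ variables there are finitely many copies of $q$. If a copy occurs with several constants, only the largest one matters for (a1) and (a2). So the existence of a finite family in $n$ variables for which both fail is a first-order statement about the real field, and it is decidable \cite{tar}. A computable $\beta$ would then contradict Corollary~\ref{co:undec}.
\end{proof}

\section{Arbitrary changes of variables}\label{s5}

Hidden convexity is usually defined through a transformation that may mix the variables \cite{fhlw}. Let us say that a family of functions on a cube $I^n$ is \emph{hidden convex} if there are a convex set $U\subset\R^n$ and a homeomorphism $\Psi:U\to I^n$ such that $f\circ\Psi$ is convex for every member $f$. We return to $I=[1,R]$ and show that, in the presence of $g_0$ and $g_1$, mixing the variables gains nothing. The argument is a form of the classical observation that a fan of nonparallel hyperplanes cannot be the level sets of a convex function \cite{fen}.

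\begin{lemma}\label{le:sep}
Let $U\subset\R^n$ be convex and let $\Psi:U\to I^n$ be a homeomorphism such that $g_0\circ\Psi_i$ and $g_1\circ\Psi_i$ are convex for all $i$. Then, on the interior of $U$, each $\Psi_i$ is a strictly increasing function of a linear form.
\end{lemma}

\begin{proof}
By invariance of domain, $\Psi$ maps the interior of $U$ onto the open cube. The function $P=\Psi_i+1\ge2$ is concave, and $P^2$ is convex. At an interior point $s$, take a supergradient $\xi$ of $P$ and a subgradient $\zeta$ of $P^2$. Whenever $s+d\in U$,
\[
P(s)^2+\zeta^Td\le P(s+d)^2\le(P(s)+\xi^Td)^2 .
\]
Letting $d\to0$ gives $\zeta=2P(s)\xi$. The two outer expressions then differ by $(\xi^Td)^2$, and so
\begin{equation}\label{eq:sq}
0\le P(s)+\xi^Td-P(s+d)\le(\xi^Td)^2 .
\end{equation}
Thus $P$ is differentiable in the interior, with $\nabla P(s)=\xi$. By concavity the gradient is continuous. It does not vanish, since the maximum of $P$ is not attained in the interior.

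Fix $\tau>0$ smaller than half the distance from $s$ to the boundary of $U$, and let $e$ be a unit vector orthogonal to $\xi$. For small $d$, inequality \eqref{eq:sq} shows that $P(s+d\pm\tau e)$ differs from $P(s+d)$ by at most $(\xi^Td)^2$. By concavity,
\[
|\nabla P(s+d)^Te|\le(\xi^Td)^2/\tau .
\]
Hence the unit vector $\nu=\nabla P/\|\nabla P\|$ satisfies $\nu(s+d)-\nu(s)=O(\|d\|^2)$. Its derivative vanishes at every interior point, so $\nu$ is constant, and $P$ is a strictly increasing function of $\nu^Ts$.
\end{proof}

\begin{theorem}\label{th:hidden}
No algorithm decides whether a finite family of quadratic functions on $[0,1]^8$ with integer coefficients is hidden convex. This holds even if the number of functions is a suitable constant and each has at most one negative eigenvalue. It also holds if $\Psi$ is required to be a $C^2$ diffeomorphism.
\end{theorem}

\begin{proof}
It suffices to argue on $I^8$ with rational coefficients. Consider the family of all the copies in eight variables of the members of $\Gamma_{r(w)}$. If the machine does not halt on $w$, Lemma~\ref{le:yes} provides a $C^2$ diffeomorphism $\Psi=(\psi,\dots,\psi)$ that makes them convex.

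Suppose that the machine halts and that a homeomorphism $\Psi$ makes them all convex. By Lemma~\ref{le:sep}, on the interior of $U$ we have $\Psi_i=\psi_i\circ\ell_i$, with $\ell_i$ linear and $\psi_i$ strictly increasing. For interior points $z,z'$ of $I$, put
\[
m_i(z,z')=\psi_i\bigl(\tfrac12\psi_i^{-1}(z)+\tfrac12\psi_i^{-1}(z')\bigr).
\]
Let $f\in\Gamma_{r(w)}$ have $k$ variables, let $\sigma:\{1,\dots,k\}\to\{1,\dots,8\}$ be injective, and let $x,x'$ be interior points of $I^k$. Complete them to interior points of $I^8$, with their coordinates in the positions given by $\sigma$. Convexity at the midpoint of the two preimages under $\Psi$ gives
\begin{equation}\label{eq:mean}
f\bigl(m_{\sigma(1)}(x_1,x_1'),\dots,m_{\sigma(k)}(x_k,x_k')\bigr)\le\tfrac12\bigl(f(x)+f(x')\bigr).
\end{equation}

Take the saddle $(F,x^*)$ of Lemma~\ref{le:no} and the points $x^\pm$ of Lemma~\ref{le:two}. The combination $F$ is tree-like, and its terms have at most eight variables. Going through the terms in order, we can therefore give each variable $x_j$ a label $i(j)\in\{1,\dots,8\}$ so that the variables of each term have distinct labels. By \eqref{eq:mean}, the point with coordinates $y_j=m_{i(j)}(x_j^+,x_j^-)$ satisfies \eqref{eq:two}. This contradicts Lemma~\ref{le:two}.
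\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ah} A.A. Ahmadi, G. Hall, On the complexity of detecting convexity over a box, Math. Program. 182 (2020), 429--443.

\bibitem{aopt} A.A. Ahmadi, A. Olshevsky, P.A. Parrilo, J.N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, Math. Program. 137 (2013), 453--476.

\bibitem{ben} A. Ben-Tal, On generalized means and generalized convex functions, J. Optim. Theory Appl. 21 (1977), 1--13.

\bibitem{bjo} M. Bodirsky, P. Jonsson, T. von Oertzen, Essential convexity and complexity of semi-algebraic constraints, Log. Methods Comput. Sci. 8 (2012), arXiv:1210.0420.

\bibitem{bmv} M. Bodirsky, M. Mamino, C. Viola, Piecewise linear valued CSPs solvable by linear programming relaxation, arXiv:1912.09298.

\bibitem{fgh} K. Fan, I. Glicksberg, A.J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957), 617--622.

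\bibitem{fhlw} I. Fatkhullin, N. He, G. Lan, F. Wolf, Global solutions to non-convex functional constrained problems with hidden convexity, arXiv:2511.10626.

\bibitem{fen} W. Fenchel, \emph{Convex cones, sets, and functions}, lecture notes, Princeton University, 1953.

\bibitem{gjs} M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976), 237--267.

\bibitem{gor} P. Gordan, \"Uber die Aufl\"osung linearer Gleichungen mit reellen Coefficienten, Math. Ann. 6 (1873), 23--28.

\bibitem{hof} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{jll} V. Jeyakumar, G.M. Lee, G.Y. Li, Alternative theorems for quadratic inequality systems and global quadratic optimization, SIAM J. Optim. 20 (2009), 983--1001.

\bibitem{kk} S. Kim, M. Kojima, Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations, Comput. Optim. Appl. 26 (2003), 143--154.

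\bibitem{kcg} P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, Theoret. Comput. Sci. 132 (1994), 113--128.

\bibitem{ktz} V. Kolmogorov, J. Thapper, S. \v{Z}ivn\'y, The power of linear programming for general-valued CSPs, SIAM J. Comput. 44 (2015), 1--36.

\bibitem{moo} C. Moore, Unpredictability and undecidability in dynamical systems, Phys. Rev. Lett. 64 (1990), 2354--2357.

\bibitem{pv} P.M. Pardalos, S.A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, J. Global Optim. 1 (1991), 15--22.

\bibitem{rui} M. Ruiz Gal\'an, A theorem of the alternative with an arbitrary number of inequalities and quadratic programming, arXiv preprint, October 2016.

\bibitem{tar} A. Tarski, \emph{A decision method for elementary algebra and geometry}, University of California Press, 1951.

\bibitem{tz} J. Thapper, S. \v{Z}ivn\'y, The complexity of finite-valued CSPs, J. ACM 63 (2016), arXiv:1210.2987.

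\bibitem{xia} Y. Xia, A survey of hidden convex optimization, arXiv:1902.10921.

\bibitem{zsv} R. Zheng, I. Sakos, A. Varvitsiotis, Recognizing signomial convexity is hard, arXiv:2610.01812.

\end{thebibliography}

\end{document}
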